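\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\MM}{\mathrm{MM}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Near-Optimality for\\ Linear Regression under Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When target labels are few, a regression model has to borrow from a source sample whose inputs and coefficients may both be different. Lei, Hu and Lee showed that, under a commutativity assumption, a computable linear estimator does so within a factor $27$ of the minimax risk. We give a short, self-contained proof that needs no commutativity and yields the factor $4\sqrt{2e}<9.33$. The lower bound places random signs on the principal axes of a Gaussian posterior covariance. Under covariate shift alone, the same proof gives the factor $\sqrt{2e}<2.34$ for all second-moment matrices. Together with the classical constant for one bounded normal mean, it also recovers their factor $1.25$ in the commutative and rank-one cases.
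\end{abstract}

\section{Introduction}

Training data often come from a different population than the one on which a model is used. In linear regression the inputs may be distributed differently (\emph{covariate shift}), and the coefficients may move as well (\emph{model shift}). Estimators that are linear in the labels are convenient here, because their worst-case risk can be controlled by convex programming. It is then natural to ask how much a nonlinear estimator could gain.

\citet{lei} showed that the gain is at most a constant factor. The most general form of their near-minimaxity result, Theorem~5.2, allows both kinds of shift. It gives the factor $27$ when the source and target second-moment matrices commute. Its proof diagonalizes the model, shows that diagonal estimators suffice, and passes to a hardest pair of hyperrectangles. It then splits both the linear and the nonlinear risk into two-dimensional problems, and treats these by Le Cam's method with a case analysis.

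Here we prove that theorem without these reductions, for arbitrary matrices and with a smaller constant (Theorem~\ref{thm:main}). The whole proof consists of two short lemmas and two deductions of a few lines, and it quotes no statistical or duality theorem. The same lemmas give their covariate shift result (their Theorem~3.4, our Theorem~\ref{thm:cov}). The specific value $1.25$ there is, already for $d=1$, the numerically established bound on the Ibragimov--Hasminskii constant. For that value we quote the scalar bound and do not reprove it. It is used nowhere else.

The idea is to build the hard instance from the \emph{posterior} covariance of the least favorable Gaussian prior. This matrix records the minimax linear risk exactly. It is dominated by the prior covariance, so the box spanned by its principal axes fits in the parameter set. It also lies below the noise level in every direction. The data can therefore be simulated from separate unit-noise observations of the box coordinates, however the box is oriented relative to the design.

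\subsection{Related work}

\textbf{Near minimaxity in diagonal models} rests on the least favorable Gaussian priors of \citet{pinsker} and the hardest hyperrectangles of \citet{dlm}. The latter paper also compares truncation estimators with the minimax risk. There the constant (about $2.22$) comes from a normal mean bounded by the noise level, and our prior is a matrix version of that comparison. \citet{donoho} treats linear functionals through a hardest one-dimensional subproblem. Priors made of independent signs go back to \citet{assouad}. Simulating one experiment from another is the method of \citet{blackwell}, developed for linear normal models by \citet{ht}.

\textbf{Non-commutative models} have also been studied, and a constant factor for a single ellipsoid is known. The duality in Lemma~\ref{lem:linear} is classical; see \citet{pilz} and \citet[Lemma~2.2]{jn}. \citet{jn} combine it with tail bounds for a Gaussian prior and lose a logarithmic factor. \citet{pwx} determine the minimax risk over an ellipsoid up to a universal constant, allowing random designs. The closest argument is that of \citet{liu} for covariate shift. They combine duality with priors on inscribed parallelepipeds and a matrix Bayesian Cram\'er--Rao inequality, at the cost of a factor $\pi^2$. We keep the duality step and replace the lower bound. Our prior has finite support, so no tail estimate, smooth density or information inequality is needed.

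\textbf{Model shift} is also analyzed by \citet{zhang}. They measure the loss and the shift in the metric of the target design, diagonalize by generalized eigenvectors, and apply Le Cam's method to each coordinate.

\section{Preliminary}

\paragraph{Notation and setup.}
The designs $X_S\in\R^{n_S\times d}$ and $X_T\in\R^{n_T\times d}$ are fixed. We observe
\[
y_S=X_S(\beta+\delta)+z_S,\qquad y_T=X_T\beta+z_T,
\]
where the noise coordinates are independent $\cN(0,\sigma^2)$ with $\sigma>0$. The target parameter lies in $\cB=\{\|\beta\|\le r\}$ and the shift lies in $\Delta=\{\|\delta\|\le\gamma\}$. The target inputs have second-moment matrix $\Sigma_T\succeq0$. For $j\in\{S,T\}$ put $\hat\Sigma_j=X_j^\top X_j/n_j$ and $\bar\beta_j=\hat\Sigma_j^{-1}X_j^\top y_j/n_j$. Singular $\hat\Sigma_j$ are covered by Remark~\ref{rem:singular}.

\paragraph{Minimax (linear) risk.}
The worst-case excess risk of an estimator is
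\[
L_{\cB,\Delta}(\hat\beta)=\sup_{\beta\in\cB,\ \delta\in\Delta}\E\|\Sigma_T^{1/2}(\hat\beta-\beta)\|^2 .
\]
Its infimum over linear estimators is $R_L(\cB,\Delta)$, and its infimum over all estimators is $R_N(\cB,\Delta)$. We drop $\Delta$ from the notation when $\gamma=0$ and $n_T=0$.

\paragraph{One model for both settings.}
For arbitrary matrices $H$ and $K$ with $p$ columns, consider estimating $K\theta$ in squared Euclidean loss from
\begin{equation}\label{eq:model}
y=H\theta+z,\qquad z\sim\cN(0,I),\qquad \theta\in\R^p,\quad \|\theta\|\le1 .
\end{equation}
Call its minimax risk $\rho_N$. Its minimax linear risk is $\rho_L=\inf_A\ell(A)$, where
\[
\ell(A)=\|AH-K\|_\op^2+\|A\|_F^2
\]
is the worst-case risk of $Ay$. We compare the two risks in two steps.
\begin{itemize}
\item Step 1: Write $\rho_L=\Tr(KPK^\top)$ for some $P\succeq0$ with $\Tr P\le1$ and $HPH^\top\preceq I$.
\item Step 2: Bound $\rho_N$ from below by putting random signs on the principal axes of $P$.
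\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:cov} carries out these steps and applies them to covariate shift. Section~\ref{sec:shift} deduces the main theorem. Appendix~\ref{app:lemmas} proves the two lemmas. Appendix~\ref{app:cov} proves Theorem~\ref{thm:cov} and is not needed for the main theorem.

\section{Covariate shift with linear models}\label{sec:cov}

Under covariate shift alone we are in model \eqref{eq:model} with
\begin{equation}\label{eq:covdict}
\beta=r\theta,\qquad y=y_S/\sigma,\qquad H=rX_S/\sigma,\qquad K=r\Sigma_T^{1/2}.
\end{equation}
We first keep $H$ and $K$ general, since Section~\ref{sec:shift} uses another choice.

\paragraph{Warm-up: one coordinate.}
For $H=h\in\R$ and $K=1$, the minimax linear risk is $P=1/(1+h^2)$. The points $\pm\sqrt P$ are allowed because $P\le1$, and they are hard to tell apart because $h^2P\le1$. So every estimator has worst-case risk of order at least $P$. Both inequalities have matrix versions.

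\paragraph{Arbitrary matrices.}
Let $\cQ=\{Q\in\R^{p\times p}:Q\succeq0,\ \Tr Q\le1\}$. For $Q\in\cQ$ define
\[
P_Q=Q-QH^\top(I+HQH^\top)^{-1}HQ,\qquad A_Q=KP_QH^\top,\qquad \Phi(Q)=\Tr(KP_QK^\top).
\]
Under the prior $\cN(0,Q)$, these are the posterior covariance, the matrix of the Bayes estimator, and the Bayes risk. The continuous function $\Phi$ attains its maximum on the compact set $\cQ$.

\begin{lemma}[Linear risk]\label{lem:linear}
Every $Q\in\cQ$ satisfies $0\preceq P_Q\preceq Q$ and $HP_QH^\top\preceq I$. If $Q$ maximizes $\Phi$ on $\cQ$, then $\rho_L=\ell(A_Q)=\Phi(Q)$.
\end{lemma}

For $\tau\ge0$ let $m(\tau)=\sup\E\Var(\xi\mid\tau\xi+g)$. Here $g\sim\cN(0,1)$ is independent of $\xi$, and the supremum is over all laws of $\xi$ on $[-1,1]$.

\begin{lemma}[Box prior]\label{lem:box}
Let $V$ have orthogonal columns $v_1,\dots,v_k$ with $\sum_i\|v_i\|^2\le1$. Suppose that $HV=C\diag(\tau_1,\dots,\tau_k)$ with $\tau_i\ge0$ and $\|C\|_\op\le1$. Then
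\[
\rho_N\ge\sum_i m(\tau_i)\,\|Kv_i\|^2 .
\]
Moreover, random signs give $m(1)\ge1/\sqrt{2e}$.
\end{lemma}

The two lemmas fit together as follows.

\begin{theorem}[Near minimaxity on a ball]\label{thm:ball}
For all $H$ and $K$, we have $\rho_L\le\sqrt{2e}\,\rho_N$.
\end{theorem}

\begin{proof}
Let $Q$ maximize $\Phi$. By the spectral theorem, $P_Q=VV^\top$ for a matrix $V$ with orthogonal columns. Lemma~\ref{lem:linear} gives
\[
\sum_i\|v_i\|^2=\Tr P_Q\le1,\qquad \|HV\|_\op^2=\|HP_QH^\top\|_\op\le1 .
\]
Lemma~\ref{lem:box}, with $C=HV$ and all $\tau_i=1$, now yields
\[
\sqrt{2e}\,\rho_N\ge\sum_i\|Kv_i\|^2=\Tr(KP_QK^\top)=\rho_L.\qedhere
\]
\end{proof}

\paragraph{Algorithm.}
For covariate shift, \citet{lei} take $\hat\beta_\MM=\hat A_1\bar\beta_S$, where $\hat A_1$ minimizes
\begin{equation}\label{eq:covprog}
L_\cB(A_1\bar\beta_S)=r^2\|\Sigma_T^{1/2}(A_1-I)\|_\op^2+\frac{\sigma^2}{n_S}\Tr(\Sigma_TA_1\hat\Sigma_S^{-1}A_1^\top).
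\end{equation}
For commuting matrices they use Pinsker's closed-form solution, which we also verify in Appendix~\ref{app:cov}.

\begin{theorem}[Covariate shift]\label{thm:cov}
For all $X_S$ and $\Sigma_T$,
\[
L_\cB(\hat\beta_\MM)=R_L(\cB)\le\sqrt{2e}\,R_N(\cB).
\]
If $\Sigma_T$ commutes with $\hat\Sigma_S$ or has rank one, then $\sqrt{2e}$ can be replaced by $1.25$.
\end{theorem}

\section{Near minimaxity with model shift}\label{sec:shift}

We now allow $\gamma>0$ and use both labeled samples.

\paragraph{Algorithm.}
The estimator of \citet{lei} is $\hat\beta_\MM=\hat A_1\bar\beta_S+\hat A_2\bar\beta_T$, where $(\hat A_1,\hat A_2)$ minimizes the convex function\footnote{The trace terms are the variances in the target loss. The display in \citet[Section~5]{lei} omits their weight $\Sigma_T$. This is a misprint: their proof uses the weighted terms, and the theorem fails without them. Indeed, for $d=1$ and $\Sigma_T=t\to0$, the unweighted minimizer tends to $0$ and has worst-case risk $(1+o(1))tr^2$. The estimator $\bar\beta_T$ has risk $t\sigma^2/(n_T\hat\Sigma_T)$, which can be smaller by any factor.}
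\begin{align}
F(A_1,A_2)={}&2r^2\|\Sigma_T^{1/2}(A_1+A_2-I)\|_\op^2+2\gamma^2\|\Sigma_T^{1/2}A_1\|_\op^2\notag\\
&+\frac{\sigma^2}{n_S}\Tr(\Sigma_TA_1\hat\Sigma_S^{-1}A_1^\top)+\frac{\sigma^2}{n_T}\Tr(\Sigma_TA_2\hat\Sigma_T^{-1}A_2^\top).\label{eq:F}
\end{align}

\begin{theorem}[Main theorem]\label{thm:main}
For all $X_S$, $X_T$, $\Sigma_T$, $r$ and $\gamma$,
\[
L_{\cB,\Delta}(\hat\beta_\MM)\le4\sqrt{2e}\,R_N(\cB,\Delta)\le9.33\,R_N(\cB,\Delta).
\]
\end{theorem}

\begin{proof}
Use model \eqref{eq:model} with $\theta=(\theta_1,\theta_2)\in\R^{2d}$, $\beta=r\theta_1$, $\delta=\gamma\theta_2$, and
\[
y=\frac1\sigma\begin{bmatrix}y_S\\y_T\end{bmatrix},\qquad
H=\frac1\sigma\begin{bmatrix}rX_S&\gamma X_S\\ rX_T&0\end{bmatrix},\qquad
K=\begin{bmatrix}r\Sigma_T^{1/2}&0\end{bmatrix}.
\]
Any $\hat\beta$ gives an estimator $\Sigma_T^{1/2}\hat\beta$ of $K\theta$ with the same loss. Also, $\|\theta\|\le1$ implies $(\beta,\delta)\in\cB\times\Delta$. Hence $\rho_N\le R_N(\cB,\Delta)$.

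For $\hat\beta=A_1\bar\beta_S+A_2\bar\beta_T$, write $\Sigma_T^{1/2}\hat\beta=Ay$. Its bias matrix is $AH-K=[\,B_1\ \ B_2\,]$, with $B_1=r\Sigma_T^{1/2}(A_1+A_2-I)$ and $B_2=\gamma\Sigma_T^{1/2}A_1$. Its variance $\|A\|_F^2$ is the second line of \eqref{eq:F}. For $\|\theta_1\|,\|\theta_2\|\le1$ we have
\[
\|B_1\theta_1+B_2\theta_2\|^2\le2\|B_1\|_\op^2+2\|B_2\|_\op^2\le4\|AH-K\|_\op^2 .
\]
Adding the variance gives
\begin{equation}\label{eq:sandwich}
L_{\cB,\Delta}(\hat\beta)\le F(A_1,A_2)\le4\ell(A).
\end{equation}
The optimal rule $A_Qy=KP_QH^\top y$ of Lemma~\ref{lem:linear} arises from some pair $(A_1,A_2)$. Indeed, $K$ has the left factor $\Sigma_T^{1/2}$, and $H^\top y$ is linear in the vectors $X_j^\top y_j=n_j\hat\Sigma_j\bar\beta_j$. Therefore
\[
L_{\cB,\Delta}(\hat\beta_\MM)
\overset{\eqref{eq:sandwich}}{\le}\min F
\overset{\eqref{eq:sandwich}}{\le}4\rho_L
\overset{\text{Thm \ref{thm:ball}}}{\le}4\sqrt{2e}\,\rho_N
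\le4\sqrt{2e}\,R_N(\cB,\Delta).\qedhere
\]
\end{proof}

\begin{remark}[Singular designs]\label{rem:singular}
If $\hat\Sigma_j$ is singular, use its pseudo-inverse. The mean of $\bar\beta_j$ is then multiplied by the projection $\Pi_j$ onto the range of $\hat\Sigma_j$, so $A_j$ becomes $A_j\Pi_j$ in the bias terms of \eqref{eq:covprog} and \eqref{eq:F}. Since $X_j^\top y_j=n_j\hat\Sigma_j\bar\beta_j$ still holds, Theorems~\ref{thm:cov} and~\ref{thm:main} follow by the same proofs.
\end{remark}

\section{Conclusion}

One matrix, the posterior covariance under the least favorable Gaussian prior, supplies both the best linear estimator and a hard instance for all estimators. This proves near minimaxity under covariate shift and model shift with no relation between the designs and the loss. We leave open whether the factor $1.25$ holds under covariate shift for all second-moment matrices.

\appendix

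\section{Omitted proofs for the two lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Put $G=I+HQH^\top$. The definition of $P_Q$ gives $P_Q\preceq Q$ and $P_QH^\top=QH^\top G^{-1}$. Hence $HP_QH^\top=I-G^{-1}\preceq I$ and $A_QG=KQH^\top$. Completing the square, for every $A$,
\begin{equation}\label{eq:square}
(AH-K)Q(AH-K)^\top+AA^\top=KP_QK^\top+(A-A_Q)G(A-A_Q)^\top .
\end{equation}
This identity holds for every $K$, and the case $K=I$, $A=A_Q$ shows that $P_Q\succeq0$.

Let $f(A,Q)$ be the trace of the left side of \eqref{eq:square}. It is affine in $Q$ and at most $\ell(A)$ on $\cQ$. Also, $f(A,\theta\theta^\top)$ is the risk of $Ay$ at $\theta$. By \eqref{eq:square},
\begin{equation}\label{eq:weak}
\Phi(Q)=f(A_Q,Q)=\min_Af(A,Q)\le\rho_L\qquad\text{for all }Q\in\cQ.
\end{equation}
Now let $Q$ maximize $\Phi$. Fix $\|\theta\|\le1$ and set $Q_t=(1-t)Q+t\theta\theta^\top\in\cQ$ for $0<t<1$. Then
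\[
\Phi(Q)\ge\Phi(Q_t)=f(A_{Q_t},Q_t)\ge(1-t)\Phi(Q)+t\,f(A_{Q_t},\theta\theta^\top).
\]
So $f(A_{Q_t},\theta\theta^\top)\le\Phi(Q)$. Since $A_{Q_t}\to A_Q$ as $t\to0$, we get $f(A_Q,\theta\theta^\top)\le\Phi(Q)$. Maximizing over $\theta$ gives $\rho_L\le\ell(A_Q)\le\Phi(Q)$, and \eqref{eq:weak} forces equality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Draw independent $\xi_1,\dots,\xi_k\in[-1,1]$ and set $\theta=V\xi$. Orthogonality gives $\|\theta\|^2=\sum_i\xi_i^2\|v_i\|^2\le1$. Let $g$ and $g'$ be standard Gaussian vectors, independent of each other and of $\xi$, and put
\[
w_i=\tau_i\xi_i+g_i,\qquad y=Cw+(I-CC^\top)^{1/2}g' .
\]
Then $y-H\theta=Cg+(I-CC^\top)^{1/2}g'$ is $\cN(0,I)$ and independent of $\xi$. So $y$ follows model \eqref{eq:model}.

Condition on $(w,g')$. Any estimator $\hat u(y)$ is then a constant, while the $\xi_i$ remain independent, with variances $\Var(\xi_i\mid w_i)$. The worst-case risk of $\hat u$ is therefore at least
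\[
\E\|\hat u(y)-KV\xi\|^2\ge\E\Tr\Cov(KV\xi\mid w,g')=\sum_i\|Kv_i\|^2\,\E\Var(\xi_i\mid w_i).
\]
Taking the supremum over the law of each $\xi_i$ proves the first assertion.

For the second, let $\xi$ be a single uniform sign and $w=\xi+g$. The density of $w$ is $(2\pi e)^{-1/2}e^{-w^2/2}\cosh w$, and $\Var(\xi\mid w)=1-\tanh^2w=1/\cosh^2w$. Since $\cosh w\le e^{w^2/2}$,
\[
m(1)\ge\frac1{\sqrt{2\pi e}}\int_\R\frac{e^{-w^2/2}}{\cosh w}\,dw
\ge\frac1{\sqrt{2\pi e}}\int_\R e^{-w^2}\,dw=\frac1{\sqrt{2e}}.\qedhere
\]
\end{proof}

\section{Omitted proof for covariate shift}\label{app:cov}

The value $1.25$ comes from the following scalar result, whose published proof includes a numerical computation.

\begin{theorem}[\citealp{dlm}; see also {\citealp[Chapter~4]{johnstone}}]\label{thm:scalar}
Let $\tau>0$, and consider estimating $\mu\in[-\tau,\tau]$ in squared loss from one observation $\cN(\mu,1)$. The minimax risk equals the largest Bayes risk over priors on $[-\tau,\tau]$, and it is at least $0.8\,\tau^2/(1+\tau^2)$.
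\end{theorem}

Setting $\mu=\tau\xi$, and noting that $m(0)=1$, we obtain $m(\tau)\ge0.8/(1+\tau^2)$ for all $\tau\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Use \eqref{eq:covdict}, and let $Q$ maximize $\Phi$. Passing from $\hat\beta$ to $\Sigma_T^{1/2}\hat\beta$ shows that $\rho_L\le R_L(\cB)$ and $\rho_N\le R_N(\cB)$. The rule $A_Qy=KP_QH^\top y$ has the form $\Sigma_T^{1/2}A_1\bar\beta_S$, so
\[
R_L(\cB)\le L_\cB(\hat\beta_\MM)\le\ell(A_Q)=\rho_L\le R_L(\cB).
\]
With Theorem~\ref{thm:ball}, this proves the first assertion.

For the second, it suffices to find a maximizer of the form $VV^\top$ such that both $V$ and $HV$ have orthogonal columns. Indeed, put $\tau_i=\|Hv_i\|$. Then $HV=C\diag(\tau_i)$, where the columns of $C$ are orthogonal and have length $1$ or $0$. Also $P_{VV^\top}=V(I+V^\top H^\top HV)^{-1}V^\top$. Lemma~\ref{lem:box} and Theorem~\ref{thm:scalar} give
\[
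\rho_N\ge0.8\sum_i\frac{\|Kv_i\|^2}{1+\tau_i^2}=0.8\,\Phi(VV^\top)=0.8\,\rho_L .
\]

\emph{Commuting matrices.} Work in an orthonormal basis in which $H^\top H$ and $K^\top K$ are diagonal. The formula $\Phi(Q)=\Tr\bigl(K^\top KQ(I+H^\top HQ)^{-1}\bigr)$ shows that $\Phi(DQD)=\Phi(Q)$ for every diagonal sign matrix $D$. By \eqref{eq:weak}, $\Phi$ is a minimum of affine functions and hence concave. So the average of the matrices $DQD$, which is the diagonal part of $Q$, is also a maximizer. Take $V$ to be its square root.

\emph{Rank one.} Let the unit vector $u$ span the range of $\Sigma_T$. Then $A_QH-K=ub^\top$ for some vector $b$. Put $v=Qb/\sqrt{b^\top Qb}$, or $v=0$ if $Qb=0$. Then $\|v\|^2\le\|Q\|_\op\le1$ and $vv^\top b=Qb$. At $A=A_Q$, the convex functions $f(\cdot,Q)$ and $f(\cdot,vv^\top)$ therefore have the same value $b^\top Qb+\|A_Q\|_F^2$ and the same gradient $2ub^\top QH^\top+2A_Q$. This gradient vanishes by \eqref{eq:weak}, so $A_Q$ minimizes both functions. Hence $\Phi(vv^\top)=\Phi(Q)$, and we take $V$ to be the single column $v$.
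\end{proof}

\paragraph{The closed form.}
Suppose that $\hat\Sigma_S=\diag(s_i)\succ0$ and $\Sigma_T=\diag(t_i)\ne0$ in a common orthonormal basis, and that $r>0$. Put
\[
\nu_i=\frac{\sigma^2}{n_Ss_i},\qquad q_i=\nu_i\Bigl(\frac{\sqrt{t_i}}{\lambda}-1\Bigr)_+,\qquad c_i=\frac{q_i}{q_i+\nu_i}=\Bigl(1-\frac{\lambda}{\sqrt{t_i}}\Bigr)_+,
\]
where $\lambda>0$ solves $\sum_iq_i=r^2$, and $c_i=0$ if $t_i=0$. The closed-form estimator is $\hat\beta=\diag(c_i)\bar\beta_S$. For $Q=\diag(q_i)/r^2\in\cQ$, substitution gives $\Sigma_T^{1/2}\hat\beta=A_Qy$. Now $t_i(1-c_i)^2=\min(t_i,\lambda^2)$, and this equals $\lambda^2$ whenever $q_i>0$. The worst-case squared bias is thus $r^2\lambda^2=\sum_iq_it_i(1-c_i)^2$, which is the bias term of $f(A_Q,Q)$. By \eqref{eq:weak},
\[
L_\cB(\hat\beta)=f(A_Q,Q)\le\rho_L=R_L(\cB).
\]
So the closed form minimizes \eqref{eq:covprog}, and Theorem~\ref{thm:cov} applies to it.

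\end{document}
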